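# Limits of Inexact Modified Subgradient Methods When the Subproblem Error Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under step-size conditions involving the optimal value and the subproblem errors, the inexact modified subgradient (IMSG) algorithm generates a dual sequence which is bounded exactly when a dual solution exists, and which then converges to one. We determine when these properties can be attained by any method that sees the problem only through an inexact subproblem solver. Suppose that the errors obey an unknown member of a given family of bounds tending to zero, and that the optimal value lies in a given set $V$. We prove that such a method exists if and only if the bounds admit a common rate, or no point of $V$ is a limit of larger points of $V$. Allowing randomization, with a fixed success probability above $1/2$, does not change this. For arbitrary vanishing errors, every method whose dual values always converge to the optimal value can be made to generate an unbounded sequence on one fixed linear program in two variables. A restarted IMSG algorithm still records a sequence which has an accumulation point exactly when a dual solution exists. We also characterize the families of moduli of continuity for which dual convergence can be obtained from function values on a cube.

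**Key words:** Nonconvex optimization, Sharp augmented Lagrangian, Modified subgradient method, Inexact minimization, Lower bounds, Exact penalty parameter.

**Mathematical Subject Classification:** 90C26; 49M29; 90C60; 90C56

## 1 Introduction

Let $X\subset\mathbb R^n$ be compact, and let $f_0:X\to\mathbb R$ and $f:X\to\mathbb R^m$ be continuous. We study the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } x\in X,\ f(x)=0,$$

which we assume to be feasible, with optimal value $\overline H$.

The modified subgradient algorithm [9, 1] solves $(P)$ through the dual problem given by the sharp augmented Lagrangian. Burachik, Kaya and Mammadov [4] introduced its inexact version, the IMSG algorithm, in which the $k$th subproblem is solved with an error $r_k$. Under two step-size assumptions, called (A1) and (A2), they proved that an infinite dual sequence is bounded if and only if a dual solution exists, and that it then converges to one [4, Theorems 4.1 and 4.2]. Assumption (A1) involves both $\overline H$ and $r_k$. Later work [2, 3, 5] removed $\overline H$ from the step-size. The inexact algorithms in [3, 5] still call for subproblem solutions with a prescribed error.

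In practice neither quantity need be available. In [4, Section 5], $\overline H$ is replaced by upper estimates, and $r_k$ is replaced by the tolerance $\widehat r_k$ passed to the solver, on the assumption that a smaller tolerance gives a smaller error. We ask how much of the convergence theory can survive these two replacements. We grant more than is assumed there, namely that the error tends to zero with the tolerance, uniformly in the dual variables. Only the rate is unknown.

Such a solver suffices to approximate $\overline H$ and the primal solutions in the limit, by letting the penalty parameter tend to infinity. We show that it does not suffice for dual convergence, whatever algorithm is used. For methods that see the problem only through the solver, our results are as follows.

- Every method whose dual values always converge to $\overline H$ generates, with a suitable solver, an unbounded sequence on the problem of minimizing $x_1$ over $[0,1]^2$ subject to $x_2=0$ (Theorem 4.1). Upper estimates decreasing to $\overline H$ do not prevent this (Remark 4.1), whereas lower estimates converging to $\overline H$ do (Proposition 3.1).

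- Suppose that the error bound belongs to a given family, and that $\overline H$ belongs to a given set $V$. Each of the two dual conclusions of [4] is attainable if and only if the family admits a common rate or every point of $V$ is isolated from the right (Theorem 4.2). With arbitrary solvers, it is thus enough to know that $\overline H$ is an integer, but not that it is rational.

- With arbitrary solvers, no randomized method attains dual convergence with a probability bounded away from zero. Neither boundedness nor convergence of any computed sequence characterizes the existence of dual solutions (Theorem 4.3). The existence of an accumulation point does, for the sequence recorded by a restarted IMSG algorithm (Theorem 5.1).

We also consider methods that evaluate $f_0$ and $f$ directly on $X=[0,1]^n$, $n\ge2$. There, dual convergence is attainable exactly when the admissible moduli of continuity admit a common rate (Theorem 6.1). It is attainable for Hölder data of unknown exponent, but not for all continuous data, which is the setting of [4].

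Stephens and Baritompa [15] showed that local information cannot certify a global minimum. Our methods are never asked to stop or to certify anything, so a different obstruction is needed. The idea of misleading a procedure infinitely often comes from identification in the limit [10]. It has counterparts in convergence acceleration [7] and in hypothesis testing [8]. The category argument in Section 4.3 is standard in descriptive set theory [11, Section 23.A]. To our knowledge, the lower bounds and characterizations below are new.

Section 2 describes solvers and methods. Section 3 gives sufficient conditions for dual convergence, and Section 4 proves the lower bounds. Section 5 presents the restarted algorithm, and Section 6 treats methods based on function values.

## 2 Framework and Preliminaries

Let $Z:=\mathbb R^m\times\mathbb R_+$ and $\mathbb N:=\{1,2,\dots\}$. For $z=(u,c)\in Z$, the *sharp augmented Lagrangian* and the *dual function* are

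$$L(x,z):=f_0(x)+c\|f(x)\|-\langle u,f(x)\rangle,\qquad H(z):=\min_{x\in X}L(x,z).$$

The function $H$ is continuous, and $\sup_Z H=\overline H$ (see [14, Theorem 11.59] and [4, Section 2]). We write $S(P)$ for the solution set of $(P)$, and set

$$S(D):=\{z\in Z: H(z)=\overline H\},\qquad X_r(z):=\{x\in X: L(x,z)\le H(z)+r\}.$$

Nonemptiness of $S(D)$ is equivalent to exact penalization and to calmness [6, 12]. We also use the notation

$$|z|:=c+\|u\|,\qquad \kappa(z):=c-\|u\|,$$

so that

$$f_0(x)+\kappa(z)\|f(x)\|\le L(x,z)\le f_0(x)+|z|\,\|f(x)\|.\tag{1}$$

**Definition 2.1** A *profile* is a positive nonincreasing sequence $\rho$ with $\rho(N)\to0$. A *solver* for $(P)$ with profile $\rho$ is a map $A:Z\times\mathbb N\to X$ such that

$$A(z,N)\in X_{\rho(N)}(z)\quad\text{for all } z\in Z,\ N\in\mathbb N.$$

We call $N$ the *effort*. An *instance* is a problem together with a solver for it.

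One may think of $1/N$ as the tolerance $\widehat r$ and of $\rho(N)$ as the true error bound $r$.

**Definition 2.2** A nonempty family $\mathcal R$ of profiles is *calibrated* if there is a profile $\rho^*$ such that $\sup_N\rho(N)/\rho^*(N)<\infty$ for every $\rho\in\mathcal R$.

The profiles $KN^{-\alpha}$, with $K,\alpha>0$, form a calibrated family: take $\rho^*(N)=1/\log(N+1)$. So does any countable family $\{\rho_i\}$: take $\rho^*=\sum_i2^{-i}\rho_i/\rho_i(1)$. The family of all profiles is not calibrated, since it contains $\sqrt{\rho^*}$ for every $\rho^*$.

**Definition 2.3** At each iteration $k\in\mathbb N$, a *method* chooses a trial point $y_k\in Z$ and an effort $N_k$. It receives $x_k:=A(y_k,N_k)$, $f_0(x_k)$ and $f(x_k)$, and then reports a point $z_k\in Z$. Its choices depend only on the answers received so far. A *randomized* method may also use a random seed.

In statements about probabilities, methods and solvers are assumed measurable. A method may use the whole history and may decrease the penalty parameter. Our requirements will concern only the reported sequence $\{z_k\}$, so the trial points may be unbounded. A method that stops is regarded as repeating its last report.

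The dimensions $n\ge2$ and $m\ge1$ are fixed. The examples are written for $n=2$ and $m=1$. They extend to other dimensions by adding variables on which nothing depends and constraints $0=0$.

**Lemma 2.1**

*(a) If $\bar z\in S(D)$, then $(\kappa(z)-|\bar z|)\|f(x)\|\le L(x,z)-\overline H$ for all $x\in X$ and $z\in Z$.*

*(b) Let $x_k\in X_{r_k}(z_k)$, where $r_k\to0$ and $\{\kappa(z_k)\}$ is bounded below. Suppose that $f(x_k)\to0$ or $\kappa(z_k)\to\infty$. Then $f(x_k)\to0$, and both $H(z_k)$ and $L(x_k,z_k)$ tend to $\overline H$. All accumulation points of $\{x_k\}$ lie in $S(P)$, and all those of $\{z_k\}$ lie in $S(D)$.*

**Proof.** (a) By (1), $\overline H\le L(x,\bar z)\le f_0(x)+|\bar z|\,\|f(x)\|$. Combine this with the first inequality in (1).

(b) By (1) and weak duality,

$$f_0(x_k)+\kappa(z_k)\|f(x_k)\|\le L(x_k,z_k)\le H(z_k)+r_k\le\overline H+r_k.\tag{2}$$

Since $f_0$ is bounded, $\kappa(z_k)\to\infty$ implies $f(x_k)\to0$. In either case, therefore, the accumulation points of $\{x_k\}$ are feasible, and compactness gives $\liminf_k f_0(x_k)\ge\overline H$. Also $\liminf_k\kappa(z_k)\|f(x_k)\|\ge0$. Hence (2) shows that $f_0(x_k)$, $L(x_k,z_k)$ and $H(z_k)$ tend to $\overline H$. The remaining statements follow by continuity. □

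## 3 An IMSG Algorithm with a Null-Step Test

This section supplies the sufficiency part of our characterizations. Its ingredients are familiar. The null step is a variant of the one in [4], and step-sizes that do not involve $\overline H$ and give finite termination were introduced in [2, 3]. We write $f_k:=f(x_k)$ and $L_k:=L(x_k,z_k)$.

**Algorithm 1:**

**Step 0** (Initialization) Choose $z_1=(u_1,c_1)\in Z$ and set $k=1$.

**Step k.0** (Subproblem and Test) Compute $x_k:=A(z_k,k)$ and a threshold $\tau_k\ge0$. If $\|f_k\|\le\tau_k$, set $z_{k+1}:=z_k$ and begin iteration $k+1$.

**Step k.1** (Serious Step) Otherwise set

$$u_{k+1}:=u_k-f_k/\|f_k\|,\qquad c_{k+1}:=c_k+2,\tag{3}$$

and begin iteration $k+1$.

Update (3) is the IMSG update with $s_k=\varepsilon_k=1/\|f_k\|$. It increases $\kappa(z)$ by at least $1$, and $|z|$ by at most $3$. We make one assumption on the thresholds.

**(T)** $\tau_k\to0$, and $\tau_k\ge L_k-\overline H$ for all large $k$.

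**Theorem 3.1** *Suppose that (T) holds. Then $H(z_k)\to\overline H$, and all accumulation points of $\{x_k\}$ solve $(P)$. If $S(D)\ne\emptyset$, then $\{z_k\}$ is eventually equal to a fixed dual solution. Otherwise $|z_k|\to\infty$.*

**Proof.** If there are infinitely many serious steps, then $|z_k|\ge\kappa(z_k)\to\infty$. If there are finitely many, then $\{z_k\}$ is eventually constant and $f_k\to0$. Lemma 2.1(b) applies in both cases. In the second case it shows that the final value of $z_k$ lies in $S(D)$.

It remains to exclude infinitely many serious steps when some $\bar z\in S(D)$ exists. In that situation $\kappa(z_k)\ge|\bar z|+1$ for all large $k$. Lemma 2.1(a) and (T) then give $\|f_k\|\le L_k-\overline H\le\tau_k$ for all large $k$, so these steps are not serious. This is a contradiction. □

We call $V\subset\mathbb R$ *right-discrete* if for each $v\in V$ there is $\eta_v>0$ with $(v,v+2\eta_v)\cap V=\emptyset$.

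**Proposition 3.1** *Thresholds satisfying (T) can be generated in each of the following situations.*

*(a) The solver has a profile in a given calibrated family.*

*(b) Numbers $\check H_k\to\overline H$ are available, with $\check H_k\le\overline H$ for all large $k$.*

*(c) $\overline H$ belongs to a given right-discrete set $V$.*

**Proof.** Let $\rho$ be a profile of the solver, so that $L_k-\overline H\le\rho(k)$. In case (a), take $\tau_k:=\sqrt{\rho^*(k)}$, which exceeds $\rho(k)$ for all large $k$. In case (b), take $\tau_k:=\max\{0,L_k-\check H_k\}$. This is at most $\rho(k)+|\overline H-\check H_k|$, and it is eventually at least $L_k-\overline H$.

In case (c), use one more solver call per iteration to compute $U_k:=L(A((0,k),k),(0,k))$. By Lemma 2.1(b), $U_k\to\overline H$. The intervals $[v,v+\eta_v)$, $v\in V$, are disjoint. Put $\check H_k:=v$ if $U_k\in[v,v+\eta_v)$, and $\check H_k:=U_k$ if there is no such $v$.

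If $k$ is large and $U_k\ge\overline H$, then $\check H_k=\overline H$. If $U_k<\overline H$ and $U_k\in[v,v+\eta_v)$, then $\overline H\ge v+2\eta_v$, so $U_k-v\le\overline H-U_k$. Thus $0\le\overline H-\check H_k\le2|\overline H-U_k|$ for all large $k$, and (b) applies. □

## 4 Lower Bounds

### 4.1 A family of planar problems

Let $\Gamma$ be the set of continuous, convex, nonincreasing functions $\gamma:[0,1]\to[0,1]$. Fix $v\in\mathbb R$; we take $v=0$ unless stated otherwise. For $\gamma\in\Gamma$, consider the convex problem

$$(P_\gamma)\qquad\text{minimize } v+\max\{s,\gamma(t)\}\quad\text{subject to }(s,t)\in[0,1]^2,\ t=0.$$

Its optimal value is $v+\gamma(0)$, and its dual function is

$$H_\gamma(u,c)=v+\min_{0\le t\le1}\,[\gamma(t)+(c-u)t].\tag{4}$$

Consequently

$$S(D)=\{(u,c)\in Z: c-u\ge\lambda(\gamma)\},\qquad\text{where }\ \lambda(\gamma):=\sup_{0<t\le1}\frac{\gamma(0)-\gamma(t)}{t}.\tag{5}$$

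The choice $\gamma=0$ gives the linear program

$$(LP)\qquad\text{minimize } v+s\quad\text{subject to }(s,t)\in[0,1]^2,\ t=0,$$

for which $(0,0)$ is already a dual solution.

Put $x_\gamma(z):=(\gamma(t),t)$, where $t$ is the least minimizer in (4). Suppose that $\gamma'\in\Gamma$ and $\gamma'\le\gamma$. Then the objectives of $(P_\gamma)$ and $(P_{\gamma'})$ agree at $x_\gamma(z)$. As an answer to the subproblem of $(P_{\gamma'})$, this point has the error

$$H_\gamma(z)-H_{\gamma'}(z)\le\|\gamma-\gamma'\|_\infty.\tag{6}$$

Hence, if $\gamma^1\ge\gamma^2\ge\cdots$ converge uniformly to $\gamma$ in $\Gamma$, then $A(z,N):=x_{\gamma^N}(z)$ is a solver for $(P_\gamma)$. We call it the solver *generated* by $\{\gamma^N\}$. At each $z$, its error is nonincreasing in $N$. Its answer to the query $(z,N)$, including the function values, is determined by $z$ and $\gamma^N$.

### 4.2 What has to be known

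Let $0<\delta_j\le1$ and $\gamma_j\in\Gamma$ satisfy

$$\delta_{j+1}\le\delta_j/2,\qquad\delta_j/2\le\gamma_j\le\delta_j\qquad(j\in\mathbb N).\tag{7}$$

In particular $\gamma_{j+1}\le\gamma_j$. For a nondecreasing map $J:\mathbb N\to\mathbb N$, let $A_J$ be the solver generated by $\{\gamma_{J(N)}\}$. It is a solver for $(P_{\gamma_j})$ if $J$ is eventually equal to $j$, and a solver for $(LP)$ if $J$ is unbounded.

The next lemma extracts a profile from the method itself. Any error bound which exceeds this profile infinitely often leaves enough room to mislead the method.

**Lemma 4.1** *Let $\mathcal R$ be a family that is not calibrated. Let $p\in(0,1]$, let $\{M_j\}$ be real numbers, and assume (7). Suppose that, for every $j$ and every solver for $(P_{\gamma_j})$ with a profile in $\mathcal R$, a given method satisfies $\sup_k|z_k|>M_j$ with probability at least $p$.*

*Then there is an unbounded nondecreasing $J$ such that $A_J$ is a solver for $(LP)$ with a profile in $\mathcal R$, and such that on this instance the following holds with probability at least $p$: for infinitely many $j$ there is $k$ with*

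$$|z_k|>M_j\qquad\text{and}\qquad J(N_l)\le j\ \text{ for all } l\le k.\tag{8}$$

**Proof.** Let $\mathcal J_j$ be the set of nondecreasing maps $J:\mathbb N\to\{1,\dots,j\}$ such that $J(N)=j$ for $N\ge j$, and such that $A_J$, as a solver for $(P_{\gamma_j})$, has a profile in $\mathcal R$. This set is finite, and possibly empty.

For $J\in\mathcal J_j$ and $T\in\mathbb N$, run the method on $(P_{\gamma_j})$ with $A_J$, and consider the event

$$E_j(J,T):=\{\text{there is } k\le T \text{ with } |z_k|>M_j \text{ and } N_1,\dots,N_k\le T\}.$$

These events increase with $T$, and their union has probability at least $p$. Since $\mathcal J_j$ is finite, we can choose positive integers $T_1<T_2<\cdots$ such that

$$\Pr E_j(J,T_j)\ge p-1/j\qquad\text{for all }J\in\mathcal J_j.\tag{9}$$

Define a profile by $\rho^*(N):=\delta_j$ for $T_j\le N<T_{j+1}$, and $\rho^*(N):=\delta_1$ for $N<T_1$. Since $\mathcal R$ is not calibrated, some $\rho\in\mathcal R$ exceeds $\rho^*$ infinitely often. Since $\rho$ is nonincreasing, $\rho(T_j)>\delta_j$ for infinitely many $j$. Among these indices choose $j_1<j_2<\cdots$ with $j_{i+1}>T_{j_i}$. With the convention $T_{j_0}:=0$, put

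$$J(N):=j_i\qquad\text{for }T_{j_{i-1}}<N\le T_{j_i}.$$

For such $N$ we have $\delta_{J(N)}<\rho(T_{j_i})\le\rho(N)$. By (6), $A_J$ is a solver for $(LP)$ with profile $\rho$.

Let $J_i:=\min\{J,j_i\}$. Then $J_i(N)=j_i$ for $N\ge j_i$, because $j_i>T_{j_{i-1}}$. As a solver for $(P_{\gamma_{j_i}})$, the map $A_{J_i}$ has error at most $\delta_{J(N)}$ when $J(N)<j_i$, and error zero otherwise. So it has profile $\rho$, and $J_i\in\mathcal J_{j_i}$.

The solvers $A_J$ and $A_{J_i}$ give identical answers at all efforts $N\le T_{j_i}$. With the same seed, the two runs coincide until a larger effort is requested. Thus, on the event $E_{j_i}(J_i,T_{j_i})$, the run on $(LP)$ satisfies (8) with $j=j_i$. By (9) and Fatou's lemma, infinitely many of these events occur with probability at least $p$. □

We first show that the dual sequence can be made large compared with any function of the accuracy actually reached. For a run on $(LP)$, put $e_k:=\min_{l\le k}f_0(x_l)-\overline H$.

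**Theorem 4.1** *(Unbounded Dual Sequences) Let $\mathcal R$ be a family that is not calibrated, let $p\in(0,1]$, and let $G:(0,\infty)\to\mathbb R$ be nondecreasing. Suppose that a method satisfies $\limsup_kH(z_k)=\overline H$ with probability at least $p$, for every $(P_\gamma)$ with piecewise linear $\gamma$ and every solver with a profile in $\mathcal R$.*

*Then $(LP)$ has a solver with a profile in $\mathcal R$, whose error at each $z$ is nonincreasing in the effort, for which the following holds with probability at least $p$: the sequence $\{z_k\}$ is unbounded, and $|z_k|>G(1/e_k)$ for infinitely many $k$.*

**Proof.** Take any $\delta_j\in(0,1]$ with $\delta_{j+1}\le\delta_j/2$. Put $M_j:=\max\{j,G(2/\delta_j)\}$ and

$$\gamma_j(t):=\max\{\delta_j/2,\ \delta_j-2M_jt\}.\tag{10}$$

Then (7) holds. If $|z|\le M_j$, the choice $t=\delta_j/(4M_j)$ in (4) gives $H_{\gamma_j}(z)\le v+3\delta_j/4$, whereas the optimal value is $v+\delta_j$. Hence $\limsup_kH(z_k)=\overline H$ forces $\sup_k|z_k|>M_j$, and Lemma 4.1 applies.

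With the solver $A_J$ of that lemma, every $e_k$ is positive. When (8) holds, each $x_l$ with $l\le k$ has objective value at least $v+\delta_j/2$. Therefore $G(1/e_k)\le G(2/\delta_j)\le M_j<|z_k|$. Since $M_j\to\infty$, both conclusions follow. □

We can now state the main result.

**Theorem 4.2** *(Characterization) Let $\mathcal R$ be a nonempty family of profiles, let $V\subset\mathbb R$ be nonempty, and let $p\in(1/2,1]$. Consider all instances in which $\overline H\in V$ and the solver has a profile in $\mathcal R$. The following statements are equivalent.*

*(a) $\mathcal R$ is calibrated or $V$ is right-discrete.*

*(b) There is a deterministic method such that, on each instance, $H(z_k)\to\overline H$, and $\{z_k\}$ converges to a dual solution if $S(D)\neq\emptyset$ and is unbounded otherwise.*

*(c) There is a randomized method such that, on each instance with $S(D)\ne\emptyset$, with probability at least $p$, the sequence $\{z_k\}$ is bounded and $H(z_k)\to\overline H$.*

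*(d) There is a randomized method such that, on each instance, with probability at least $p$, the sequence $\{z_k\}$ is bounded if and only if $S(D)\ne\emptyset$.*

**Proof.** Theorem 3.1 and Proposition 3.1 show that (a) implies (b). Clearly (b) implies (c) and (d).

Suppose that (a) fails. Then $\mathcal R$ is not calibrated. Moreover, there are $v\in V$ and $\delta_j\in(0,1]$ with $v+\delta_j\in V$ and $\delta_{j+1}\le\delta_j/2$. Use this $v$ in Section 4.1, and let $M_j:=j$.

Given a method as in (c), define $\gamma_j$ by (10). Each $(P_{\gamma_j})$ has optimal value $v+\delta_j\in V$, and it has a dual solution by (5). As in the proof of Theorem 4.1, the hypothesis of Lemma 4.1 holds.

Given a method as in (d), take instead $\gamma_j(t):=\delta_j(1-\sqrt t/2)$. Again (7) holds, and the optimal values lie in $V$. Now $\lambda(\gamma_j)=\infty$, so there is no dual solution, and $\{z_k\}$ is unbounded with probability at least $p$. The hypothesis of Lemma 4.1 holds in this case too.

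In both cases the lemma gives a solver for $(LP)$, with a profile in $\mathcal R$, for which $\{z_k\}$ is unbounded with probability at least $p$. But $(LP)$ has optimal value $v\in V$ and has a dual solution. So $\{z_k\}$ is also bounded with probability at least $p$, which is impossible for $p>1/2$. □

**Remark 4.1** Upper estimates of $\overline H$ do not help. With the solver generated by $\{\gamma^N\}$, give the method at iteration $k$ the feasible point $(\gamma^k(0),0)$. Its value $\widehat H_k=v+\gamma^k(0)$ decreases to $\overline H$. The proof of Lemma 4.1 is unchanged, because $E_j(J,T)$ involves only iterations $k\le T$.

**Remark 4.2** The stopping test of [4], which requires $f(x_k)=0$, offers no way out. Let $\mathcal R$ be the family of all profiles. In the generated solvers, restrict the minimization in (4) to $t\ge1/(N(1+|z|))$. This adds at most $1/N$ to the error, since the functions in $\Gamma$ are nonincreasing. The proof of Theorem 4.1 still applies, and the solvers now never return a feasible point. By [4, Theorem 4.2], an infinite IMSG run satisfying (A1) and (A2) converges to a dual solution whenever one exists. Hence no rule that chooses step-sizes and tolerances from the solver's answers and upper estimates of $\overline H$ can ensure (A1) and (A2) on all instances with $S(D)\ne\emptyset$.

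**Remark 4.3** Theorem 4.1 cannot be strengthened in either of two directions.

First, there is no lower bound on the growth of $|z_k|$ as a function of $k$. The points $z_k=(0,c_k)$ satisfy $H(z_k)\to\overline H$ however slowly $c_k\to\infty$.

Second, the obstruction disappears if a fixed dual gap $r^*>0$ is accepted. Run Algorithm 1 with $\tau_k:=\max\{0,L_k-U_k+r^*\}$, where $U_k$ is as in the proof of Proposition 3.1. Eventually $\tau_k\ge L_k-\overline H$, so there are finitely many serious steps when $S(D)\ne\emptyset$. Each null step has $f_k=0$ or $L_k\ge U_k-r^*$. The final point $z$ therefore satisfies $H(z)\ge\overline H-r^*$.

### 4.3 Arbitrary solvers

When nothing is known about the profile or about $\overline H$, more can be said. Give $Z^{\mathbb N}$ the product topology. A set is $F_\sigma$ if it is a countable union of closed sets, and $F_{\sigma\delta}$ if it is a countable intersection of $F_\sigma$ sets. The bounded sequences form an $F_{\sigma\delta}$ set. So do the sequences of finite length and, by the Cauchy criterion, the convergent sequences.

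**Theorem 4.3** *Consider the problems $(P_\gamma)$, $\gamma\in\Gamma$, with arbitrary solvers, and fix a randomized method.*

*(a) For every $\epsilon>0$, there is an instance with $S(D)\ne\emptyset$ on which the event "$\{z_k\}$ is bounded and $H(z_k)\to\overline H$" has probability less than $\epsilon$.*

*(b) For every $F_{\sigma\delta}$ set $B\subset Z^{\mathbb N}$ and every $p>1/2$, there is an instance on which the event "$\{z_k\}\in B$ if and only if $S(D)\ne\emptyset$" has probability less than $p$.*

The proof encodes the lower limit of an arbitrary integer sequence as the threshold $\lambda(\gamma)$ in (5).

**Lemma 4.2** *To each $a\in\mathbb N^{\mathbb N}$ one can assign functions $\gamma^1\ge\gamma^2\ge\cdots$ in $\Gamma$, converging uniformly to some $\gamma\in\Gamma$, such that $\gamma^N$ depends only on $a_1,\dots,a_N$ and $\lambda(\gamma)=\liminf_Na_N$.*

**Proof.** Put $g_0:=0$. For $N\ge1$ and $0<t\le1$, define

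$$g_N(t):=\min\{g_{N-1}(t),a_N\}+\frac{2^{-N}}{2\sqrt t}.$$

For $N\ge0$ and $0\le t\le1$, put $\gamma^N(t):=2^{-N}+\int_t^1g_N$. By induction, $g_N$ is nonincreasing and $0\le g_N(t)\le1/(2\sqrt t)$. So the functions $\gamma^N$ are convex, nonincreasing and equicontinuous. Also $\gamma^0=1$, and

$$0\le\gamma^N(t)\le2^{-N}+\int_t^1g_{N-1}+2^{-N}(1-\sqrt t)\le\gamma^{N-1}(t).$$

Hence they decrease uniformly to some $\gamma\in\Gamma$.

Let $l\in\mathbb N$. If $a_N\le l$, then $\gamma^N(0)-\gamma^N(t)\le lt+2^{-N}$. So $\lambda(\gamma)\le l$ whenever $a_N\le l$ infinitely often.

Suppose instead that $a_N\ge l$ for all $N>N_0$, where $N_0\ge1$. There is $t_0>0$ such that $g_{N_0}\ge l$ on $(0,t_0]$. By induction, the same holds for every $g_N$ with $N\ge N_0$. Thus $\gamma(0)-\gamma(t_0)\ge lt_0$, and $\lambda(\gamma)\ge l$. The two estimates prove the formula. □

**Proof of Theorem 4.3.** For $a\in\mathbb N^{\mathbb N}$, run the method on the problem $(P_\gamma)$ of Lemma 4.2, with the solver generated by $\{\gamma^N\}$. Denote the reported sequence by $\mathbf z(a)$. We use two observations.

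First, for a fixed seed, each initial segment of the run is determined by finitely many entries of $a$. So $\mathbf z(a)$ is continuous in $a$. By Fatou's lemma, the set $\{a:\Pr(\mathbf z(a)\in F)\ge q\}$ is closed for every closed $F\subset Z^{\mathbb N}$ and every $q$.

Second, for a finite sequence $w$, let $Y(w,l)$ be the set of all $a$ that begin with $w$ and continue with entries at least $l$. This space is completely metrizable, and its elements with $\liminf_Na_N=l$ form a dense $G_\delta$ subset. Baire's theorem therefore gives the following.

**(B)** If countably many closed sets cover $\{a\in Y(w,l):\liminf_Na_N=l\}$, then one of them contains $Y(w',l)$, for some proper extension $w'$ of $w$ by entries at least $l$.

(a) Suppose that the event has probability at least $\epsilon$ whenever $\liminf_Na_N<\infty$. For integers $M\ge0$, put $\beta_M(a):=\Pr(\sup_k|z_k|\le M)$. We claim that for each $i\ge0$ there are $w$ and $M$ such that

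$$\beta_M\ge i\epsilon/2\quad\text{on }Y(w,M+1).\tag{11}$$

This is trivial for $i=0$. Assume (11), and let $a\in Y(w,M+1)$ have lower limit $M+1$. On the event in (a), the sequence $\{z_k\}$ accumulates at a dual solution, so (5) gives $M+1\le\sup_k|z_k|<\infty$. Therefore

$$\lim_{M'\to\infty}\beta_{M'}(a)\ge\beta_M(a)+\epsilon.$$

The closed sets $\{\beta_{M'}\ge(i+1)\epsilon/2\}$, $M'>M$, thus cover all such $a$. By (B), one of them contains a set $Y(w',M+1)$, and hence also $Y(w',M'+1)$. This proves the claim, which is absurd for $i>2/\epsilon$.

(b) Suppose that the event always has probability at least $p$. Write $B=\bigcap_lB_l$, where $B_1\supset B_2\supset\cdots$ and each $B_l$ is the union of an increasing sequence of closed sets $F_{l,i}$. For each $l$, the closed sets

$$C_{l,i}:=\{a:\Pr(\mathbf z(a)\in F_{l,i})\ge1/2\},\qquad i\in\mathbb N,$$

cover all $a$ with a finite lower limit, because $p>1/2$.

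Start from the empty sequence $w_0$, and apply (B) for $l=1,2,\dots$. We obtain proper extensions $w_l$ of $w_{l-1}$, by entries at least $l$, with $Y(w_l,l)\subset C_{l,i_l}$ for some $i_l$. The sequence $a$ that extends all $w_l$ belongs to every $Y(w_l,l)$. Hence $a_N\to\infty$, so that $S(D)=\emptyset$. On the other hand,

$$\Pr(\mathbf z(a)\in B)=\lim_l\Pr(\mathbf z(a)\in B_l)\ge1/2>1-p.$$

This is a contradiction. □

## 5 A Restarted Algorithm for Arbitrary Solvers

Theorem 4.3 does not exclude the existence of an accumulation point as a criterion for $S(D)\ne\emptyset$. We now show that this criterion can be realized with no knowledge of the profile or of $\overline H$. As in adaptive precision schemes [13], a threshold is reduced only after a test has been passed. Here we keep one threshold for each *level*, the level being the number of serious steps since the last restart.

**Algorithm 2:**

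**Step 0** (Initialization) Choose $z_1\in Z$. Set $k=1$, and set the level $i=0$.

**Step k.0** (Subproblem) Compute $x_k:=A(z_k,k)$. Let $\nu$ be the number of records made so far at levels not exceeding $i$.

**Step k.1** (Serious Step or Restart)

(a) If $\|f_k\|>2^{-\nu}$, define $z_{k+1}$ by (3) and increase $i$ by one.

(b) Otherwise *record* the pair $(x_k,z_k)$ at level $i$, and set $z_{k+1}:=z_1$ and $i:=0$.

Then begin iteration $k+1$.

Let $(\tilde x_j,\tilde z_j)$ be the $j$th record and $i_j$ its level.

**Theorem 5.1** *(Existence and Subsequential Convergence) On every instance, Algorithm 2 makes infinitely many records, and the following properties hold.*

*(a) $H(\tilde z_j)\to\overline H$. All accumulation points of $\{\tilde x_j\}$ lie in $S(P)$, and all those of $\{\tilde z_j\}$ lie in $S(D)$.*

*(b) The sequence $\{\tilde z_j\}$ has an accumulation point if and only if $S(D)\ne\emptyset$.*

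**Proof.** A point $z$ at level $i$ satisfies

$$\kappa(z)\ge\kappa(z_1)+i,\qquad|z|\le|z_1|+3i.\tag{12}$$

If there were only finitely many records, the thresholds $2^{-\nu}$ would be bounded away from zero, and $\kappa(z_k)\to\infty$. Lemma 2.1(b) would give $f_k\to0$ and force another record. So there are infinitely many.

(a) We have $\|f(\tilde x_j)\|\le2^{-\nu_j}$, where $\nu_j$ is the number of indices $l<j$ with $i_l\le i_j$. We show that $\nu_j\to\infty$. Fix $q\in\mathbb N$. If $j>q$ and $\nu_j<q$, then $i_j<\max\{i_1,\dots,i_q\}$. At any one level, only the first $q$ records can have $\nu_j<q$. So $\nu_j<q$ for only finitely many $j$. Thus $f(\tilde x_j)\to0$, and Lemma 2.1(b) gives (a).

(b) One implication is contained in (a). For the other, let $\bar z\in S(D)$, and choose a level $i^*$ with $\kappa(z_1)+i^*\ge|\bar z|+1$. Suppose that only finitely many records are made at levels not exceeding $i^*$. Then the threshold at level $i^*$ is eventually a positive constant, and infinitely many serious steps are taken from that level. At each of them, Lemma 2.1(a) and (12) give

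$$\|f_k\|\le L_k-\overline H\le\rho(k),$$

where $\rho$ is a profile of the solver. Since $\rho(k)\to0$, this contradicts the test in Step k.1(a). Hence $i_j\le i^*$ for infinitely many $j$. By (12), $\{\tilde z_j\}$ has a bounded subsequence. □

**Remark 5.1** No rule based on the answers received so far can always select a convergent subsequence of the records when $S(D)\ne\emptyset$. Reporting the last selected record would give a method contradicting Theorem 4.3(a).

## 6 Methods Based on Function Values

So far the method could not inspect the problem for itself. We now remove the solver. Let $X=[0,1]^n$. At iteration $k$, a *direct method* chooses $x_k\in X$, receives $f_0(x_k)$ and $f(x_k)$, and reports $z_k\in Z$. It may be randomized. This covers the IMSG algorithm combined with any search procedure that uses only function values.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Let $\Omega$ be a nonempty family of moduli. A problem is *of class $\Omega$* if there are $\omega\in\Omega$ and $K>0$ such that

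$$|f_0(x)-f_0(x')|+\|f(x)-f(x')\|\le K\omega(\|x-x'\|_\infty)\qquad\text{for all }x,x'\in X.$$

By concavity, every problem with Lipschitz data is of class $\Omega$. We call $\Omega$ *calibrated* if the profiles $N\mapsto\omega(1/N)$, $\omega\in\Omega$, form a calibrated family.

**Theorem 6.1** *Let $p\in(1/2,1]$. The following statements are equivalent.*

*(a) $\Omega$ is calibrated.*

*(b) There is a deterministic direct method such that, on each problem of class $\Omega$, $H(z_k)\to\overline H$, and $\{z_k\}$ converges to a dual solution if $S(D)\ne\emptyset$ and is unbounded otherwise.*

*(c) There is a randomized direct method such that, on each problem of class $\Omega$ with $S(D)\ne\emptyset$, with probability at least $p$, the sequence $\{z_k\}$ is bounded and $H(z_k)\to\overline H$.*

**Proof.** Assume (a), with common profile $\rho^*$. Given $z$ and $N$, choose $W\in\mathbb N$ with $(1+|z|)\rho^*(W)\le1/N$. Let $A(z,N)$ minimize $L(\cdot,z)$ over the grid of mesh $1/W$. Its error is at most $(1+|z|)K\omega(1/W)\le K'/N$, where $K'$ depends only on the problem. The profiles $K'/N$ form a calibrated family. So Theorem 3.1 and Proposition 3.1(a) give (b), the last report being repeated while a grid is evaluated. Clearly (b) implies (c).

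Now fix a method as in (c), and suppose that $\Omega$ is not calibrated. All problems below have $X=[0,1]^2$ and the constraint $f(s,t)=t$. We alternately add to the objective an infeasible well, which forces a large report, and a feasible well, which the method is unlikely to have seen.

*Step 1: The wells.* Let $Q(y,w)$ be the closed ball in the maximum norm with centre $y$ and radius $w$. Put

$$b_{y,w}(x):=\min\{1,\max\{0,\,2-\|x-y\|_\infty/w\}\}.$$

This function equals $1$ on $Q(y,w)$, vanishes outside the interior of $Q(y,2w)$, and is $(1/w)$-Lipschitz. Let $\delta_j:=2^{-j}$ and $d_j:=\delta_j/(4j)$.

A *state* is a triple $(\varphi,\xi,w)$, with $w>0$, such that $\varphi$ is Lipschitz on $X$ and equals its minimum value throughout the *plateau* $[\xi-w,\xi+w]\times[0,w]\subset X$. The initial state is $(0,1/2,1/2)$. A state is *$j$-ready* if $4d_j\le w$. In that case its *test objective* is

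$$\psi:=\varphi-\delta_j\,b_{(\xi,2d_j),\,d_j}.$$

The subtracted term is supported in $[\xi-w/2,\xi+w/2]\times[0,w]$ and vanishes on the feasible set. So the problem with objective $\psi$ has $\overline H=\min_X\varphi$. It is of class $\Omega$. It has a dual solution, because $\psi(s,t)+ct\ge\psi(s,0)$ when $c$ is a Lipschitz constant of $\psi$. Evaluating $L$ at $(\xi,2d_j)$ gives

$$H(z)\le\overline H-\delta_j+2jd_j=\overline H-\delta_j/2\qquad\text{whenever }|z|\le j.$$

Hence, on this problem, the method reports some $|z_k|>j$ with probability at least $p$.

*Step 2: The widths.* We define finite sets $\mathcal S_j$ of states and numbers $w_j=1/W_j$, $W_j\in\mathbb N$, by recursion. Let $\mathcal S_0$ consist of the initial state, and let $w_0:=1/2$.

Given $\mathcal S_{j-1}$, choose $T_j\in\mathbb N$ such that, on the test objective of each $j$-ready state in $\mathcal S_{j-1}$,

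$$\Pr(|z_k|>j\text{ for some }k\le T_j)\ge p-1/j.\tag{13}$$

Choose $w_j\le\min\{d_j,w_{j-1}/4\}$ so small that an open interval of length $2d_j$ contains $jT_j$ disjoint closed intervals of length $4w_j$.

Let $(\varphi,\xi,w)\in\mathcal S_{j-1}$ be $j$-ready, with test objective $\psi$. There are $jT_j$ disjoint squares $Q((\xi',0),2w_j)$ whose first coordinates lie in $(\xi+w/2,\xi+w)$. Their intersections with $X$ lie in the plateau, and $\psi=\varphi$ there. The first $T_j$ evaluations in the run on $\psi$ meet at most $T_j$ of these squares. So one square is met with probability at most $1/j$. Fix such a square, call it the *hidden square*, and define the *$j$-successor* of the state to be

$$\bigl(\psi-\delta_j\,b_{(\xi',0),\,w_j},\ \xi',\ w_j\bigr).$$

This is a state, with minimum value $\min_X\varphi-\delta_j$, and its plateau lies in the previous plateau. Let $\mathcal S_j$ consist of $\mathcal S_{j-1}$ and all these successors.

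*Step 3: The limit problem.* Define a profile by $\rho^*(N):=\delta_j$ for $W_j\le N<W_{j+1}$, $j\ge1$, and $\rho^*(N):=\delta_1$ for $N<W_1$. Since $\Omega$ is not calibrated, some $\omega\in\Omega$ satisfies $\omega(1/N)>\rho^*(N)$ infinitely often. By monotonicity,

$$\omega(w_j)>\delta_j\tag{14}$$

for infinitely many $j$.

Start from the initial state. At stage $i$, choose an index $j_i$, larger than those already chosen, such that (14) holds and the current state is $j_i$-ready. This is possible because $d_j\to0$. The current state belongs to $\mathcal S_{j_i-1}$, and we pass to its $j_i$-successor.

The objectives of these states converge uniformly to a function $f_0$. Each of them has the same minimum over $X$ as over the feasible set. So does $f_0$, and therefore $(0,0)\in S(D)$ for the limit problem.

For $h:=\|x-x'\|_\infty>0$, we have

$$|f_0(x)-f_0(x')|\le2\sum_i\delta_{j_i}\min\{1,h/w_{j_i}\}.$$

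Consider first the terms with $w_{j_i}\le h$, and let $j$ be the least of their indices $j_i$. By (14), their sum is at most $2\delta_j\le2\omega(h)$. If there are other terms, let $j$ be the greatest of their indices. The ratios $\delta_j/w_j$ at least double as $j$ increases by one. By (14) and concavity, these terms sum to at most

$$2h\delta_j/w_j\le2h\,\omega(w_j)/w_j\le2\omega(h).$$

Thus $|f_0(x)-f_0(x')|\le8\omega(h)$, and the limit problem is of class $\Omega$.

*Step 4: The contradiction.* Since the plateaus are nested, $f_0$ agrees with the test objective of stage $i$ outside the hidden square of that stage. With the same seed, the runs on these two objectives coincide until that square is met. By (13), the run on $f_0$ reports some $|z_k|>j_i$ with probability at least $p-2/j_i$. Letting $i\to\infty$, we find that $\{z_k\}$ is unbounded with probability at least $p$. This contradicts (c), since $p>1/2$. □

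**Corollary 6.1** *A direct method as in Theorem 6.1(b) exists for the class of all problems with Hölder continuous data, with unknown exponent and constant. No direct method as in Theorem 6.1(c) exists for the class of all problems with continuous data, even when the constraint is a single known linear equation.*

**Proof.** The moduli $t^\alpha$, $0<\alpha\le1$, form a calibrated family. The family of all moduli does not. Indeed, given a profile $\rho^*$, the function

$$\omega(t):=\inf_{N\in\mathbb N}\left[\sqrt{\rho^*(N)}+N\sqrt{\rho^*(1)}\;t\right]$$

is a modulus with $\omega(1/N)\ge\sqrt{\rho^*(N)}$ for all $N$. Both statements now follow from Theorem 6.1, whose lower bound uses only the constraint $t=0$. □
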